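# $L^p$-OPTIMAL BOUNDARY CONTROL FOR THE TELEGRAPH EQUATION AND A BANG-BANG PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the $L^p$-norm of two-sided Dirichlet controls that steer the equation $y_{tt}+2\gamma y_t+\beta y=y_{xx}$ on $(0,1)$ from rest to a given state in time $T\ge1$. Gugat, Leugering, and Sklyar solved this problem for $\beta=\gamma=0$ and $p\ge2$. For constant $\gamma$ and bounded $\beta(x)$, we determine the reachable states for all $p\in[1,\infty]$ and characterize the optimal control for $1<p<\infty$, in closed form if $\beta=\gamma^2$. The main result concerns $p=\infty$ and constant $\beta\ne\gamma^2$. It applies to Riemann integrable targets whose jumps do not determine the optimal value. For these, every optimal control is bang-bang outside a set of measure at most $2$, however large $T$ is. The optimal controls form a finite-dimensional set, which is a single point if $|\beta-\gamma^2|$ is small in terms of $T$. All three conclusions fail for the wave equation, and the bound $2$ is sharp. For $p=1$ and $T>1$ we identify the constant coefficients for which optimal controls are always supported on a set of measure at most $2$. For $T>1$ the bang-bang principle also holds for Neumann controls.

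**Key words.** optimal control, boundary control, telegraph equation, Klein–Gordon equation, bang-bang principle, unique continuation

**AMS subject classifications.** 49K20, 49K30, 93B05, 35L20

## 1. Introduction

This paper deals with boundary controls of least $L^p$-norm for a string with damping $\gamma$ and restoring force $\beta$. The string starts at rest and has to be in a prescribed state at time $T$. We scale its length and the wave speed to one.

For the wave equation and $p\in[2,\infty]$, Gugat, Leugering, and Sklyar [5, Theorems 2.1 and 2.2] found the reachable states and a formula for optimal controls; see [11] for earlier work. The target prescribes, up to a constant, a signed sum of the control values along each reflected characteristic. Their control divides this sum equally among the reflection points. Explicit solutions of related problems for the wave equation are due to Gugat [3] for $p=1$ and to Il'in and Moiseev [8], [9] for $p\ge1$. Controllability with a potential is studied, for example, in [7] and, with bounded controls, in [2], [10].

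For $p=\infty$ the known results are largely negative. The optimal controls in [5] are in general neither unique nor bang-bang. Gugat and Leugering [4] showed that the weak bang-bang principle which remains valid does not restrict the form of the control. Lohéac and Zuazua [13] study saturation in norm as a substitute.

We extend the two theorems of [5] to the telegraph equation and show that this negative picture is exceptional among equations with constant coefficients. Suppose that $m=\beta-\gamma^2\ne0$ and that the target is, for instance, nonzero and continuous in the sense of Remark 2.2. Then an $L^\infty$-optimal control is saturated at all reflection points of almost every characteristic, with at most one exception (Theorem 2.4). Equal division is replaced by a priority rule. For $p=1$, and apart from an explicit list of coefficients, an optimal control uses at most one reflection point of almost every characteristic (Theorem 2.5). To our knowledge these results are new. Under the hypotheses of Proposition 2.6, the limit $m\to0$ selects explicit optimal controls for the wave equation that differ from those in [5].

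The main tool is a unique continuation property from two reflection points (Lemma 2.7). It is similar in spirit to antilocality [14]. The device of producing polynomial moments by differentiation is familiar from Helgason's support theorem [6]. The reduction to a minimal time interval follows [5], and Theorems 2.1 and 2.3 use standard duality [1], [12] and sidewise uniqueness [15].

Two limitations should be noted. For $m\ne0$ our formulas contain a multiplier that we do not give in closed form. Also, the bang-bang principle is proved only for constant coefficients.

The paper is arranged as follows. Section 2 treats Dirichlet controls. We state the results, study the limit $m\to0$, and give examples that show the sharpness of Theorem 2.4. The proofs of the theorems follow in sections 2.7–2.10. Section 3 treats Neumann controls.

## 2. Dirichlet boundary control

### 2.1. The initial-value problem

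Let $T\ge1$, $\gamma\in\mathbb R$, and $\beta\in L^\infty(0,1)$. All data are real. We consider

$$y_{tt}+2\gamma y_t+\beta(x)y=y_{xx},\qquad y(\cdot,0)=y_t(\cdot,0)=0, \tag{2.1}$$

$$y(0,t)=f_1(t),\qquad y(1,t)=f_2(t), \tag{2.2}$$

with the end conditions

$$y(\cdot,T)=y_0,\qquad y_t(\cdot,T)=y_1. \tag{2.3}$$

These are understood by transposition (section 2.7). Let $Y_1$ be a primitive of the distribution $y_1$, and put

$$m=\beta-\gamma^2,\qquad \mu=\|m\|_\infty^{1/2},\qquad \kappa=\mu\sinh(\mu T).$$

### 2.2. The optimization problem

For $p<\infty$, problem $C(p)$ is to minimize $(\|f_1\|_p^p+\|f_2\|_p^p)^{1/p}$ over $f_1,f_2\in L^p(0,T)$ subject to (2.1)–(2.3). Problem $C(\infty)$ has the objective $\max\{\|f_1\|_\infty,\|f_2\|_\infty\}$. We denote its optimal value by $\rho$.

### 2.3. Exact controllability

**Theorem 2.1.** *Let $p\in[1,\infty]$. The target can be reached with $f_1,f_2\in L^p(0,T)$ if and only if $y_0,Y_1\in L^p(0,1)$. If $p>1$, problem $C(p)$ then has a solution.*

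### 2.4. Solution of the optimal control problem

We use the reversed time $s=T-t$ and identify $\mathbb T=\mathbb R/2\mathbb Z$ with $[0,2)$. For $\tau\in\mathbb T$, the line $s=\tau+x$, folded into the strip $0\le x\le1$, is a reflected characteristic. It meets the boundary at the times $s=\tau+j$, on the left for even $j$ and on the right for odd $j$. Let

$$J(\tau)=\{j\in\mathbb Z:0<\tau+j<T\},\qquad \Sigma=\{(\tau,j):j\in J(\tau)\}.$$

With the product of Lebesgue and counting measure, $\Sigma$ is a copy of the two boundary segments. We identify a pair of controls with the function $F$ on $\Sigma$ given by

$$F_j(\tau)=f_1(T-\tau-j)\quad(j\text{ even}),\qquad F_j(\tau)=-f_2(T-\tau-j)\quad(j\text{ odd}).$$

The objective of $C(p)$ is then $\|F\|_p$. Define

$$w_j(\tau)=e^{-\gamma(\tau+j)},\qquad SF=\sum_{j\in J(\tau)}w_jF_j,\qquad W=\sum_{j\in J(\tau)}w_j.$$

A measurable set $Z\subset\Sigma$ is *thin* if, for almost every $\tau$, it contains at most one point $(\tau,j)$. A thin set has measure at most $2$. The set $Z_0=\{(\tau,j)\in\Sigma:\tau+j<1\}$ is thin and meets almost every characteristic.

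Let $Y=Y_1+\gamma\int_0^x y_0$. Extend $y_0$ to an odd function and $Y$, $m$ to even functions, all of period $2$. The target is encoded by

$$g=(y_0-Y)/2 .$$

Every $g\in L^p(\mathbb T)$ encodes a target, and the constants encode the zero target.

For a bounded $2$-periodic Borel function $A$, let $\phi$ be the locally bounded solution on $\mathbb R^2$ of

$$\phi(x,s)=\frac{A(s+x)-A(s-x)}2+R(x,s),\qquad R(x,s)=-\frac12\int_0^s\!\!\int_{x-s+s'}^{x+s-s'}m\phi\,dx'\,ds'. \tag{2.4}$$

It is obtained by iteration and solves $\phi_{ss}+m\phi=\phi_{xx}$. It is odd and $2$-periodic in $x$, so it vanishes for integer $x$. The function $R$ is locally Lipschitz.

For $A\in BV(\mathbb T)$, let $dA$ denote the derivative as a measure and $A'$ the derivative almost everywhere. Define $k=k[A]$ and, for $A\in BV(\mathbb T)$, $h=h[A]$ by

$$k_j(\tau)=\int_0^{\tau+j}(m\phi)(s-\tau,s)\,ds,\qquad h_j(\tau)=A'(\tau)+k_j(\tau).$$

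**Lemma 2.2.** *There is a linear operator $Q$, bounded from $L^p(\Sigma)$ to $W^{1,p}(\mathbb T)$ for every $p\in[1,\infty]$, such that $QF(0)=0$ and*

$$\int_{\mathbb T}QF\,dA=\int_\Sigma wF\,k[A]\quad(A\in BV(\mathbb T)),\qquad \operatorname{osc}QF\le\frac\kappa2\int_\Sigma w|F|. \tag{2.5}$$

*A control $F\in L^1(\Sigma)$ reaches the target if and only if $y_0,Y_1\in L^1(0,1)$ and*

$$SF+QF=g+r\quad\text{for some }r\in\mathbb R. \tag{2.6}$$

*Remark* 2.1. If $F$ vanishes outside a thin set $Z$, then (2.5) gives $\|QF\|_\infty\le\operatorname{osc}QF\le\kappa\|SF\|_\infty$. Suppose that $\kappa<1$ and that $Z$ meets almost every characteristic. By a Neumann series, $S+Q$ then maps $L^\infty(Z)$ onto $L^\infty(\mathbb T)$, and $\|SF\|_\infty\le\|SF+QF\|_\infty/(1-\kappa)$.

**Theorem 2.3.** *Let $1<p\le\infty$, $p'=p/(p-1)$ (with $p'=1$ for $p=\infty$), and $y_0,Y_1\in L^p(0,1)$.*

(a) *If $p<\infty$, the solution of $C(p)$ is unique. It is the only control that satisfies (2.6) and has the form*

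$$F=|wh[A]|^{p'-1}\operatorname{sgn}h[A],\qquad A\in W^{1,p'}(\mathbb T).$$

(b) *Let $m\equiv0$ and $W_{p'}=\sum_{j\in J(\tau)}w_j^{p'}$. Let $\hat r$ be the unique minimizer of $\|(g+r)W_{p'}^{-1/p'}\|_p$. Then*

$$F_j=w_j^{p'-1}(g+\hat r)/W_{p'} \tag{2.7}$$

*solves $C(p)$. For $p=\infty$ and $\gamma=0$, it is the solution of least $L^2$-norm.*

For $\beta=\gamma=0$ and $p\ge2$, part (b) is [5, Theorem 2.2], since $W_{p'}$ then counts the reflection points.

We turn to the main result. Since $QF$ is continuous and $|SF|\le W\|F\|_\infty$, equation (2.6) implies

$$\rho\ge\rho_*:=\inf_{\chi\in C(\mathbb T)}\|(g+\chi)/W\|_\infty .$$

The number $\rho_*$ is the cost caused by the discontinuities of $g$. Let $\operatorname{sat}(z)=\max\{-1,\min\{z,1\}\}$.

**Theorem 2.4.** *Let $\beta$ be constant and $m\ne0$. Assume that $g$ is bounded and continuous almost everywhere, and that $\rho>\rho_*$. Then there is a nonconstant $A\in BV(\mathbb T)$ for which the following statements hold.*

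(a) *The set $Z=\{h[A]=0\}$ is thin, and every solution of $C(\infty)$ equals $\rho\operatorname{sgn}h[A]$ almost everywhere outside $Z$. In particular,*

$$|\{t:|f_1(t)|<\rho\}|+|\{t:|f_2(t)|<\rho\}|\le2 .$$

(b) *Every solution satisfies, with $G=g+r-QF$ and $r$ as in (2.6),*

$$F_j=\rho\operatorname{sat}\Big(\frac1{w_j}\Big[\frac G\rho+\sum_{i\in J(\tau)}w_i\operatorname{sgn}(k_j-k_i)\Big]\Big)\quad\text{a.e.} \tag{2.8}$$

(c) *The solutions lie in a finite-dimensional affine space. If $\kappa<1$, the solution is unique.*

In (2.8) the reflection points are ranked by the values $k_j$. Those of high rank receive $\rho$, those of low rank receive $-\rho$, and at most one receives an intermediate value.

*Remark* 2.2. The hypotheses on the target hold if it is nonzero, $y_0,Y_1\in C[0,1]$, and $y_0(0)=y_0(1)=0$. Indeed, $g$ is then continuous, so $\rho>0=\rho_*$.

Moreover, $\rho>\rho_*$ on an open dense subset of the bounded, almost everywhere continuous functions $g$ with the $L^\infty$-norm. The set is open because $\rho$ and $\rho_*$ are continuous seminorms in $g$. For density, let $g_n$ be mollifications of a nonconstant $g$, and let $\varepsilon>0$. Then $\rho_*(g+\varepsilon g_n)=\rho_*(g)\le\rho(g)$. On the other hand, $\liminf\rho(g+\varepsilon g_n)\ge(1+\varepsilon)\rho(g)$, since (2.6) is preserved under bounded weak* limits.

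**Theorem 2.5.** *Let $y_0,Y_1\in L^1(0,1)$.*

(a) *If $\kappa<\frac12e^{-|\gamma|(T+1)}$, then $C(1)$ has a solution.*

(b) *Let $\beta$ be constant, $(\beta,\gamma)\ne(0,0)$, and $\beta\ne-n^2\pi^2$ for all integers $n\ge1$. Then all solutions of $C(1)$ vanish outside one thin set, and they lie in a finite-dimensional affine space.*

(c) *For each constant pair $(\beta,\gamma)$ excluded in* (b), *some target has a solution with $|F|=1$ almost everywhere.*

### 2.5. Sensitivity analysis for the optimal control problem

Let $\gamma=0$, let $\beta=m$ be constant, and let $T=N\ge2$ be an integer. Assume that $g$ is continuous, with exactly one maximum point $a$ and one minimum point $b$ in $\mathbb T$. Put

$$\rho_0=\frac{g(a)-g(b)}{2N},\qquad \hat r=-\frac{g(a)+g(b)}2 .$$

Let $\eta=1$ on the positively oriented arc from $a$ to $b$, and $\eta=-1$ on the other arc. For $(\tau,j)\in\Sigma$, let $\ell=\lceil\tau+j\rceil$.

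**Proposition 2.6.** *As $m\to0\pm$, the solution $F^m$ of $C(\infty)$ converges in every $L^q(\Sigma)$, $q<\infty$, to*

$$F_j^\pm=\rho_0\operatorname{sat}\Big(\frac{g+\hat r}{\rho_0}\pm\eta\,(N+1-2\ell)\Big).$$

*Both limits solve $C(\infty)$ for $m=0$, and both differ from the solution $(g+\hat r)/N$ of* [5].

*Proof.* Write $\rho_m(\cdot)$ for the optimal value as a function of $g$. Remark 2.1 gives $\rho_m(\chi)\le2\|\chi\|_\infty$ for $\kappa\le1/2$. By (2.5), $\|Q\|\to0$ on $L^\infty$. Comparing the constraints (2.6) for $m$ and for $0$, we obtain $\rho_m(\chi)\to\operatorname{osc}(\chi)/(2N)$ for each $\chi\in C(\mathbb T)$. The bound $|G|\le N\rho_m(g)$ then forces $G\to g+\hat r$ uniformly.

By its construction in (2.11) below, $dA_m$ is a subgradient at $0$ of $\chi\mapsto\rho_m(g+\chi)$. These measures are therefore bounded. Each weak* limit point is a subgradient at $0$ of $\chi\mapsto\operatorname{osc}(g+\chi)/(2N)$, and so equals $(\delta_a-\delta_b)/(2N)$. Normalize $A_m$ to have mean zero. Then $A_m$ is uniformly bounded and converges in $L^1$ to a two-valued function with the sign of $\eta$.

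From (2.4),

$$(k_{j+1}-k_j)/m=-A_m(\tau)/2+O(|m|).$$

Hence $\sum_i\operatorname{sgn}(k_j-k_i)=\pm\eta(N+1-2\ell)$ outside a set whose measure tends to zero. The convergence follows from (2.8).

The limits satisfy $SF^\pm=g+\hat r$ and $|F^\pm|\le\rho_0$, so they are optimal. They are saturated outside a thin set, whereas $(g+\hat r)/N$ is saturated only for $\tau=a,b$. ∎

### 2.6. Examples

In all examples, $\gamma=0$.

**2.6.1. Example 1.** Let $y_0=\sin\pi x$, $y_1=0$, and $T=2$. For $\beta=0$, the solution of $C(\infty)$ in [5] is $F_j=\frac14\sin\pi\tau$, which is saturated almost nowhere. Adding $v(\tau)$ and $-v(\tau)$ at the two reflection points, with $|v|\le\frac14(1-|\sin\pi\tau|)$, gives an infinite-dimensional set of solutions. For every constant $\beta\ne0$, in contrast, each solution is saturated on at least half of $\Sigma$.

**2.6.2. Example 2.** The hypothesis $\rho>\rho_*$ cannot be omitted. Let $|\theta|<1$, and let $\theta$ be continuous except for a jump from $-1$ to $1$ at a continuity point of $W$. Put $F_j=\theta$ and $g=SF+QF$. The jump gives $\rho_*\ge1=\|F\|_\infty$. So $F$ is optimal and is saturated almost nowhere.

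**2.6.3. Example 3.** Under the hypotheses of Theorem 2.4, the bound $2$ can be attained and uniqueness can fail. Let $\beta=-4\pi^2$.

By section 2.8, the map $(F,r)\mapsto SF+QF-r$ from $L^2(Z_0)\times\mathbb R$ to $L^2(\mathbb T)$ is onto and has index one. It does not depend on $T$. By symmetry, it maps controls with $f_2=-f_1$ to $1$-periodic functions, and this restriction also has index one. The kernel is therefore spanned by a pair $(v,r_v)$ for which $Sv=r_v-Qv$ is Lipschitz and $1$-periodic. Testing (2.9) below with $\phi=\sin2\pi x$ gives $\int Sv=0$. Hence $Sv(a)=0$ for some $a\in(0,1)$.

It follows that $SF+QF-r\mapsto r-QF(a)$ is a well-defined bounded functional on $L^2(\mathbb T)$. Represent it by $\sigma\in L^2(\mathbb T)$. Taking $F=0$ gives $\int\sigma=-1$, so $dA=\delta_a+\sigma\,d\tau$ defines $A\in BV(\mathbb T)$. Taking $r=0$ and using (2.5) gives $h=h[A]=0$ on $Z_0$.

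Choose $T\in(1,1+a)$, so that $W=1$ near $a$. Outside $Z_0$ we have $h_j=k_j-k_{j-1}$. This function is continuous almost everywhere, and it is nonzero almost everywhere by Lemma 2.7. Let $\theta$ be a tent function of height one, centered at $a$ and supported in $(T-1,1)$. Define $F=\operatorname{sgn}h$ outside $Z_0$. On $Z_0$, put $F_j=-F_{j+1}/2$ where $W=2$, and $F_j=\theta$ where $W=1$.

The function $g=SF+QF$ is continuous almost everywhere, and $\rho_*\le\|(SF-\theta)/W\|_\infty=1/4$. For every feasible $\tilde F$, the function $S\tilde F$ is continuous near $a$, and

$$g(a)+\int g\sigma=S\tilde F(a)+\int_\Sigma\tilde Fh\le\|\tilde F\|_\infty(1+\|h\|_1).$$

Equality holds for $F$, so $F$ is optimal and $\rho=1$. It is unsaturated almost everywhere on $Z_0$, which has measure $2$. Since $|Sv(\tau)|\le C|\tau-a|$, the control $F+tv$ is also optimal for small $|t|$.

### 2.7. Weak solutions and the end conditions

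Let $\phi$ solve $\phi_{ss}+m\phi=\phi_{xx}$ with homogeneous Dirichlet conditions. If $y$ is a sufficiently regular solution of (2.1)–(2.3), Green's formula for $e^{-\gamma s}y(x,T-s)$ and $\phi$ gives

$$\langle y_0,\phi_s(\cdot,0)\rangle+\langle y_1+\gamma y_0,\phi(\cdot,0)\rangle=\int_0^Te^{-\gamma s}\big[f_1(T-s)\phi_x(0,s)-f_2(T-s)\phi_x(1,s)\big]ds. \tag{2.9}$$

For integrable controls, the final state is by definition the pair of distributions for which (2.9) holds whenever the initial data of $\phi$ lie in $C_c^\infty(0,1)$. In the setting of [5], this is equivalent to the moment equations used there.

*Proof of Lemma* 2.2. Gronwall's inequality in (2.4) gives $\|\phi(\cdot,s)\|_{L^q(\mathbb T)}\le\cosh(\mu s)\|A\|_q$ for $1\le q\le\infty$. By Minkowski's inequality, $\|k_j\|_q\le\kappa\|A\|_q$.

Transposition yields an operator $V$, bounded from $L^p(\Sigma)$ to $L^p(\mathbb T)$ for all $p$, with

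$$\int A\,VF=\int_\Sigma wF\,k[A]\qquad\text{for bounded }A.$$

(Define $V$ on bounded $F$ first, and extend by density.) Since $k[1]=0$, the function $VF$ has mean zero. Put $QF(\tau)=-\int_0^\tau VF$. Integration by parts gives the identity in (2.5). Taking for $A$ the indicator of an arc minus $1/2$ gives the inequality.

The test solutions in (2.9) are the functions (2.4) with $A$ smooth and $A'$ vanishing near the integers. Here $A'=(\phi_x+\phi_s)(\cdot,0)$. Differentiating (2.4) gives

$$(\phi_x-\phi_s)(x,s)=A'(s-x)+\int_0^s(m\phi)(x-s+s',s')\,ds'.$$

Thus $h_j(\tau)=\phi_x(j,\tau+j)$, and the right-hand side of (2.9) is

$$\int_\Sigma wFh=\int_{\mathbb T}(SF+QF)A'.$$

For $y_0,Y_1\in L^1$, the left-hand side is $\int_0^1(y_0\phi_s-Y\phi_x)\,dx=\int_{\mathbb T}gA'$. So the state reached is the one encoded by $SF+QF$. Two functions encode the same state exactly when they differ by a constant. ∎

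### 2.8. The minimal time interval and the proof of Theorem 2.1

Necessity follows from (2.6). For sufficiency we use controls supported in $Z_0$.

The operator $S:L^2(Z_0)\to L^2(\mathbb T)$ is an isomorphism, and $Q$ is compact. Hence $(F,r)\mapsto SF+QF-r$ is a Fredholm operator of index one.

A function orthogonal to its range has the form $A'$ with $A\in H^1(\mathbb T)$ and $h[A]=0$ on $Z_0$. The corresponding finite-energy solution satisfies $\phi=\phi_x=0$ at $x=0,1$ for $0<s<1$. Take $x$ as the evolution variable. Uniqueness for the Cauchy problem gives $\phi=0$ in the two triangles

$$\min\{x,1-x\}<\min\{s,1-s\}.$$

The Cauchy data of $\phi$ at $s=1/2$ therefore vanish, so $\phi=0$ and $A'=0$. Thus the operator is onto.

Now let $g\in L^p(\mathbb T)$. Choose $F^0\in L^p(Z_0)$ with $SF^0=g$. Since $QF^0$ is continuous, there are $F^1\in L^2(Z_0)$ and $r$ with $SF^1+QF^1=r-QF^0$. This equation shows that $F^1$ is bounded. Hence $F^0+F^1\in L^p$ satisfies (2.6).

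For $p>1$, a minimizing sequence has a weakly convergent subsequence (weak* if $p=\infty$), along which the constants $r$ converge. By (2.5), $QF$ converges pointwise and boundedly. The limit is therefore feasible and optimal. ∎

By the open mapping theorem, the optimal value of $C(p)$ is a continuous seminorm in $g\in L^p(\mathbb T)$ that vanishes exactly on the constants.

### 2.9. Unique continuation from two reflection points

**Lemma 2.7.** *Let $m\ne0$ be constant and $A\in BV(\mathbb T)$. Let $\Lambda\subset\mathbb C$ be a finite nonempty set such that $\lambda^2+m\ne-n^2\pi^2$ for all $\lambda\in\Lambda$ and all integers $n\ge1$. Suppose that, for some $i<j$ and all $\tau$ in a set $E$ of positive measure, we have $i,j\in J(\tau)$ and*

$$h_i(\tau)=\sum_{\lambda\in\Lambda}a_\lambda e^{\lambda\tau},\qquad h_j(\tau)=\sum_{\lambda\in\Lambda}b_\lambda e^{\lambda\tau}.$$

*Then $A$ is constant almost everywhere. In particular, if $dA\ne0$, the set $\{h[A]=0\}$ is thin.*

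*Proof. Step 1: An identity for moments.* Put

$$\psi(\tau,x)=\phi(x,\tau+x),\qquad K(\tau,x)=m\int_{-\tau}^x\psi(\tau,x')\,dx'.$$

For a polynomial $P$, let $M_P(\tau)=\int_i^jP(x)\psi(\tau,x)\,dx$. We claim that $M_P$ is differentiable almost everywhere and that

$$mM_P=2\frac{d}{d\tau}M_{P'}+M_{P''}+P(j)h_j-P(i)h_i\quad\text{a.e.} \tag{2.10}$$

Consider

$$\tilde\psi=\psi+\tfrac12A(\tau)=\tfrac12A(\tau+2x)+R(x,\tau+x).$$

It satisfies $(\partial_x-2\partial_\tau)\tilde\psi=R_x-R_s=K$, and it equals $A(\tau)/2$ at integer $x$. Its moments are locally Lipschitz in $\tau$. For the first term this is seen by substituting $\tau+2x$ for $x$, and for the second it holds because $R$ is locally Lipschitz. Differentiating and integrating by parts gives, almost everywhere,

$$2\frac d{d\tau}\int_i^jP\tilde\psi\,dx=[P\tilde\psi]_i^j-\int_i^jP'\tilde\psi\,dx-\int_i^jPK\,dx=-M_{P'}-\int_i^jPK\,dx.$$

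Consequently,

$$2\frac d{d\tau}M_P=-M_{P'}-\int_i^jP\,(A'(\tau)+K)\,dx.$$

Replace $P$ by $P'$ and integrate by parts once more. Since $\partial_xK=m\psi$, and $A'+K$ equals $h_i$ at $x=i$ and $h_j$ at $x=j$, we obtain (2.10).

*Step 2: The solution vanishes on a characteristic.* If two functions are differentiable almost everywhere and agree on a set, their derivatives agree almost everywhere on that set. Since $m\ne0$, induction on the degree of $P$ in (2.10) shows that

$$M_P(\tau)=\sum_\lambda c_\lambda(P)e^{\lambda\tau}\quad\text{for a.e. }\tau\in E.$$

Remove a null set from $E$, so that this holds throughout $E$ for all polynomials and $A$ is continuous at each point of $E$.

The exponentials are linearly independent on every set of positive measure. Comparing coefficients in (2.10) gives

$$c_\lambda(mP-2\lambda P'-P'')=P(j)b_\lambda-P(i)a_\lambda .$$

Choose $\tau_1,\dots,\tau_{|\Lambda|}\in E$ such that the matrix $(e^{\lambda\tau_l})$ is invertible. Define functions $\psi_\lambda$ by $\psi(\tau_l,\cdot)=\sum_\lambda e^{\lambda\tau_l}\psi_\lambda$. Then $c_\lambda(P)=\int_i^jP\psi_\lambda$. Each $\psi_\lambda$ is bounded, and at the integers it is continuous and equal to zero.

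Polynomials are dense in $C^2[i,j]$. Hence $\psi_\lambda''-2\lambda\psi_\lambda'-m\psi_\lambda=0$ on $(i,i+1)$ in the sense of distributions. So $u=e^{-\lambda x}\psi_\lambda$ solves $u''=(\lambda^2+m)u$ with $u(i)=u(i+1)=0$. The assumption on $\Lambda$ gives $u=0$. Therefore $\psi(\tau_1,x)=0$ for almost every $x\in(i,i+1)$.

*Step 3: The solution vanishes everywhere.* Write $\phi=\Phi(\xi,\zeta)$ with $\xi=s-x$ and $\zeta=s+x$. By (2.4), at all points,

$$\Phi(\xi,\zeta)-\Phi(\xi_0,\zeta)-\Phi(\xi,\zeta_0)+\Phi(\xi_0,\zeta_0)=-\frac m4\int_{\xi_0}^\xi\!\int_{\zeta_0}^\zeta\Phi .$$

Take $(\xi_0,\zeta_0)=(\tau_1,\tau_1+2i)$, a point with $x=i$. Then $\Phi$ vanishes at this corner of the square $(\xi_0,\xi_0+2)\times(\zeta_0,\zeta_0+2)$. By Step 2 and oddness about $x=i$, it also vanishes almost everywhere on the two adjacent sides. Iterating the identity gives $\Phi=0$ almost everywhere in the square.

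The same argument from the corner $(\xi_0,\zeta_0+2)$, where $x=i+1$, applies to $(\xi_0-2,\xi_0)\times(\zeta_0,\zeta_0+2)$. Up to a null set, the two squares cover the region

$$i<x<i+1,\qquad \tau_1+i<s<\tau_1+i+1 .$$

The sine coefficients of $\phi(\cdot,s)$ solve $\phi_n''+(n^2\pi^2+m)\phi_n=0$ and vanish on an interval. Hence $\phi=0$ almost everywhere. Now (2.4) gives $A(s+x)=A(s-x)$ for almost every $(x,s)$, so $A$ is constant.

For the last assertion, take any admissible $\Lambda$ and zero coefficients, and note that there are only finitely many pairs $i<j$. ∎

### 2.10. Solution of the transformed problem

**2.10.1. Proof of Theorem 2.3.** (a) Uniqueness follows from strict convexity. The operator $B=S+Q:L^p(\Sigma)\to L^p(\mathbb T)/\mathbb R$ is onto, and by (2.5) its adjoint is $A'\mapsto wh[A]$. A feasible $F$ is optimal exactly when $|F|^{p-1}\operatorname{sgn}F$ annihilates $\ker B$. By the closed range theorem, this means that $|F|^{p-1}\operatorname{sgn}F=wh[A]$ for some $A\in W^{1,p'}(\mathbb T)$.

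(b) Here $Q=0$. For fixed $r$, Hölder's inequality on each characteristic gives $\|F\|_p\ge\|(g+r)W_{p'}^{-1/p'}\|_p$. Equality holds for (2.7) with $r$ in place of $\hat r$.

For $p<\infty$, the $p$th power of this bound is strictly convex and coercive in $r$. For $p=\infty$, the bound is coercive and is the maximum of a strictly increasing and a strictly decreasing function. So $\hat r$ exists and is unique, and every solution has $r=\hat r$. The last assertion follows from the Cauchy–Schwarz inequality on each characteristic. ∎

**2.10.2. Proof of Theorem 2.4.** *The multiplier.* The function $\chi\mapsto\rho(g+\chi)$ is convex and continuous on $C(\mathbb T)$, so it has a subgradient at $0$. This is a measure, and its total mass is zero because constants do not change $\rho$. Thus there is $A\in BV(\mathbb T)$ with

$$\rho(g+\chi)\ge\rho(g)+\int\chi\,dA\qquad(\chi\in C(\mathbb T)). \tag{2.11}$$

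The control $F_j=(g+\chi)/W$ reaches $g+\chi+QF$. Hence $\inf_\chi\rho(g+\chi)\le\rho_*<\rho$, and so $dA\ne0$. By Lemma 2.7, $Z$ is thin.

(a) Let $F$ be a solution. Suppose that $\|F+v\|_\infty\le\rho$ and that $Sv$ is continuous. Then $F+v$ reaches $g+Sv+Qv$, so (2.11) and (2.5) give

$$\int Sv\,dA+\int_\Sigma wvk\le0. \tag{2.12}$$

Fix $j$ and $\varepsilon>0$, and let $E=\{\tau:j\in J(\tau),\ F_j(\tau)\le\rho-\varepsilon\}$. The function $D=\rho W-G$ is continuous almost everywhere, and it equals $\sum_iw_i(\rho-F_i)$ almost everywhere. Almost every $\tau_0\in E$ has the following properties:

- it is a density point of $E$ and a Lebesgue point of $k_j$;
- $D$ is continuous and $A$ is differentiable at $\tau_0$;
- $J$ is constant near $\tau_0$.

Since $D\ge\varepsilon w_j$ almost everywhere on $E$, continuity gives $D\ge c>0$ near such a point.

Let $\chi_\delta(\tau)=(1-|\tau-\tau_0|/\delta)_+$ with $\delta$ small. For $\tau\in E$, put $v_j=t\chi_\delta/w_j$ and $v_i=0$ for $i\ne j$. For $\tau\notin E$, put $v_i=t\chi_\delta(\rho-F_i)/D$ for all $i$. Then $Sv=t\chi_\delta$, and $|F+v|\le\rho$ for small $t>0$.

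Divide (2.12) by $t\delta$ and let $\delta\to0$. The first term becomes

$$\frac1{\delta^2}\int_0^\delta\big[A(\tau_0+u)-A(\tau_0-u)\big]\,du\longrightarrow A'(\tau_0).$$

The second term tends to $k_j(\tau_0)$, because $k$ is bounded and $E$ has density one at $\tau_0$. Thus $h_j\le0$ almost everywhere on $\{F_j<\rho\}$. By symmetry, $h_j\ge0$ almost everywhere on $\{F_j>-\rho\}$. This proves (a).

(b) Since $k_j-k_i=h_j-h_i$, the square bracket in (2.8) equals

$$\sum_iw_i\big(F_i/\rho+\operatorname{sgn}(h_j-h_i)\big).$$

If $h_j>0$, then by (a) every term is nonnegative and the term $i=j$ equals $w_j$. Both sides of (2.8) are then $\rho$. The case $h_j<0$ is symmetric. If $h_j=0$, all other $h_i$ are nonzero, their terms vanish, and the sum is $w_jF_j/\rho$.

(c) A difference $v$ of two solutions vanishes outside $Z$ and satisfies $Sv=r-Qv$ for some constant $r$. On $L^\infty(Z)$, the operator $S$ is bounded below, and $Q$ is compact as a map into $L^\infty(\mathbb T)$. Hence these $v$ lie in a finite-dimensional space.

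Let $\kappa<1$, and suppose that $F\pm v$ are solutions with $v\ne0$. The continuous function $Sv$ satisfies

$$\operatorname{osc}Sv\le\kappa\|Sv\|_\infty<\|Sv\|_\infty ,$$

so it has no zero. Therefore $Z$ meets almost every characteristic, and $|F|\le\rho-|v|\le\rho-c$ on $Z$ for some $c>0$. By Remark 2.1, there is a bounded feasible control $F^Z$ supported in $Z$. For small $\varepsilon>0$, the feasible control $(1-\varepsilon)F+\varepsilon F^Z$ has norm less than $\rho$. This is a contradiction. ∎

**2.10.3. Proof of Theorem 2.5.** Let $\omega(g)$ denote the optimal value of $C(1)$.

(a) For feasible $F$, with positive and negative parts $F_+$ and $F_-$, put

$$v=\min\{SF_+,SF_-\}\Big(\frac{F_+}{SF_+}-\frac{F_-}{SF_-}\Big),$$

with $v=0$ where the minimum vanishes. Then $Sv=0$, $|F|=|v|+|F-v|$, and $w|F-v|\le|SF|$.

Remark 2.1 on $Z_0$, together with (2.5), gives $\omega(Qv)\le\vartheta\|v\|_1$, where $\vartheta=2\kappa e^{|\gamma|(T+1)}<1$. Since $F-v$ reaches $g-Qv$,

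$$\omega(g)\le\|F\|_1-(1-\vartheta)\|v\|_1 .$$

Along a minimizing sequence, therefore, $v\to0$ in $L^1$. Also $|SF|\le|g|+C$ by (2.6). The sequence is thus uniformly integrable, and a weak limit point solves $C(1)$.

(b) By the Hahn–Banach theorem, there is a Lipschitz function $A$ on $\mathbb T$ with $\int\tilde gA'\le\omega(\tilde g)$ for all $\tilde g\in L^1(\mathbb T)$, with equality for $\tilde g=g$. Hence $\int_\Sigma wFh\le\|F\|_1$ for all $F$, with equality for solutions. It follows that $|wh|\le1$ and that all solutions vanish outside $Z=\{|wh|=1\}$.

If $m=0$, then $\gamma\ne0$. In this case $h_j$ does not depend on $j$ and the weights $w_j$ are distinct, so $Z$ is thin.

Let $m\ne0$ and suppose that $Z$ is not thin. Then two of the functions $h_j$ are nonzero multiples of $e^{\gamma\tau}$ on a common set of positive measure. Lemma 2.7 applies with $\Lambda=\{\gamma\}$, since $\gamma^2+m=\beta$. It gives $h=0$, a contradiction.

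A difference $v$ of two solutions satisfies $Sv=r-Qv$ and is therefore bounded. Finite dimension follows as in Theorem 2.4(c).

(c) If $A$ is Lipschitz and $|wh[A]|\equiv1$, then $F=\operatorname{sgn}h$ is optimal for the target it reaches. Indeed, every feasible $\tilde F$ satisfies $\|\tilde F\|_1\ge\int_\Sigma w\tilde Fh=\|F\|_1$. For $\beta=\gamma=0$, take $|A'|\equiv1$. For $\beta=-n^2\pi^2$, take the $A$ that corresponds to $\phi=e^{\gamma s}\sin(n\pi x)/(n\pi)$. ∎

## 3. Neumann boundary control

### 3.1. The initial-value problem

Let $\beta$ be constant, $m\ne0$, and $T>1$. Replace (2.2) by

$$y_x(0,t)=-f_1(t),\qquad y_x(1,t)=f_2(t).$$

Then $-y_x$ solves the Dirichlet problem with controls $(f_1,-f_2)$. The spatial mean $\bar y$ solves $\bar y''+2\gamma\bar y'+\beta\bar y=f_1+f_2$ with zero initial data. We take these two properties as the definition of a weak solution.

Let $F$ correspond to $(f_1,-f_2)$. Extend $y_0$ and $y_1$ to even functions of period $2$, and put $g=(y_1+\gamma y_0-y_0')/2$. Let $\mathcal U$ be the two-dimensional space of real solutions of $u''+mu=0$, and write $u_j(\tau)=u(\tau+j)$. The end conditions consist of (2.6) and

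$$\int_\Sigma wFu=\alpha(u):=(\bar y_1+\gamma\bar y_0)u(0)+\bar y_0u'(0)\qquad(u\in\mathcal U). \tag{3.1}$$

### 3.2. Exact controllability and optimal controls

**Theorem 3.1.** *Let $\beta$ be constant, $m\ne0$, and $T>1$.*

(a) *For $p\in[1,\infty]$, the target can be reached with Neumann controls in $L^p(0,T)$ if and only if $y_0\in W^{1,p}(0,1)$ and $y_1\in L^p(0,1)$.*

(b) *Let $g$ be bounded and continuous almost everywhere, and let the least $L^\infty$-norm $\rho$ of a feasible control exceed $\rho_*$. Then optimal controls exist and lie in a finite-dimensional affine space. For some $A\in BV(\mathbb T)$ and $u\in\mathcal U$, statements* (a) *and* (b) *of Theorem* 2.4 *hold with $h+u$ and $k+u$ in place of $h$ and $k$.*

*Proof.* We first observe that

$$\{h[A]+u=0\}\text{ is thin unless }dA=0\text{ and }u=0. \tag{3.2}$$

Indeed, if this set is not thin, Lemma 2.7 applies with $\Lambda=\{\pm\sqrt{-m}\}$ and gives $dA=0$. Then $u$ vanishes on a set of positive measure, so $u=0$.

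(a) Necessity follows from Theorem 2.1. For sufficiency, by the same theorem, it is enough to show that no nonzero $u$ satisfies $\int_\Sigma wvu=0$ for all bounded $v$ with $Sv+Qv$ constant.

These $v$ are dense among the square integrable ones with the same property. To see this, truncate, and correct the error by a control on $Z_0$. The correction is small in $L^2$, and it is bounded by (2.6).

For such a $u$, the closed range theorem therefore gives $A\in H^1(\mathbb T)$ with $h[A]+u=0$ on $\Sigma$. Since $T>1$, the set $\Sigma$ is not thin, and (3.2) gives $u=0$.

(b) Existence follows from weak* compactness. By (a), the optimal value is a continuous seminorm in $(g,\alpha)\in L^\infty(\mathbb T)\times\mathcal U^*$. Take a subgradient $(dA,u)$ with respect to perturbations in $C(\mathbb T)\times\mathcal U^*$. The infimum over these perturbations is at most $\rho_*$, so the subgradient is nonzero.

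Inequality (2.12) now holds with $k+u$ in place of $k$. The proofs of (a), (b), and finite dimension in section 2.10.2 then apply, with (3.2) in place of Lemma 2.7. ∎
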